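# A Short Geometric Proof of the Identification of "Causes of Effects" from Covariate-Mediator Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the identification of probabilities of causation when a binary treatment affects a binary outcome only through a binary mediator. Shingaki and Kuroki (2024) obtained identification from two covariates, under conditional independence assumptions and inequalities between determinants, by factorizing and inverting probability matrices. We give a short proof which shows that the distribution of the proxy covariate within each potential outcome type is the intersection of two observable lines. One argument yields both of their theorems, under a weaker determinant condition than their proofs use. One subscript in each of their printed conditions differs from the one used in their proofs, and we show by an example that it must be corrected.

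## 1 INTRODUCTION

Causal inference asks both what an intervention will bring about and whether an outcome that has already occurred can be attributed to a given exposure. The second question, that of "causes of effects," is usually expressed through the probabilities of causation (Pearl, 2009). These depend on the joint distribution of two potential outcomes, only one of which is seen for any subject.

Tian and Pearl (2000) gave sharp bounds on these probabilities, and identified them from the causal risks under monotonicity. Proxy covariates offer a way to avoid monotonicity. Building on Kuroki and Pearl (2014), Shingaki and Kuroki (2021) used proxies with at least four values. Shingaki and Kuroki (2023) and Kawakami et al. (2023) treated experimental studies and studies with non-compliance, respectively. Shingaki and Kuroki (2024), hereafter SK, showed that covariates with two and three values can suffice when a mediator is observed. We know of no proof of their theorems other than the original one.

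Related ideas appear in the study of mixtures. Imbens and Rubin (1997) regarded observed subgroups as mixtures of compliance types. Jiang et al. (2016) exploited variation in the proportions of principal strata across trials. Henry et al. (2014) studied variables that change the weights of a mixture while leaving its components fixed. With two components, such a variable reveals the line through them, although not their positions on it. We borrow this observation and prove it where it is needed. Katz-Samuels et al. (2019) recovered components geometrically from knowledge of which components occur in which mixture. Their assumptions imply that the components are linearly independent, which is impossible for four distributions on three points.

We prove the theorems of SK by noting that every potential outcome type lies on two such lines. The proof differs from the original in two respects:

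(1) SK factorize each probability matrix into three latent matrices, eliminate two of the factors by inversion, solve eight linear equations, and invert again. Their eight equations turn out to say that four points lie on two lines each. We obtain this fact directly from the law of total probability, so no matrix is factorized or inverted. Their determinants are the coordinates of direction vectors of the lines.

(2) SK carry out the calculation separately for their two theorems. Our argument does not depend on the number of values of the proxy, so the second theorem is the first with the variables renamed.

The geometry also exposes a misprinted subscript in SK's hypotheses. We prove their theorems with the subscript that their own proofs require. With the printed subscript, the statements are false (Section 5).

## 2 PRELIMINARIES

Let the treatment $X$, the mediator $S$, and the outcome $Y$ take values in $\{0,1\}$. We abbreviate $p(X=x,Y=y\mid S=s)$ to $p(x,y\mid s)$, and likewise for other probabilities. A quantity is *identifiable* if it has the same value in all models that satisfy the stated assumptions and agree on the available probabilities.

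Let $Y_x$ be the value that $Y$ would take if $X$ were set to $x$. The probabilities of necessity, of sufficiency, and of necessity and sufficiency are

$$
\begin{aligned}
\mathrm{PN}&=p(Y_0=0\mid X=1,Y=1),\\
\mathrm{PS}&=p(Y_1=1\mid X=0,Y=0),\\
\mathrm{PNS}&=p(Y_0=0,Y_1=1).
\end{aligned}
$$

The first two are defined when their conditioning events have positive probability.

## 3 PROBLEM SETTING

As in SK, the variables form a chain $X\to S\to Y$ with no direct effect of $X$ on $Y$, and all three may share unobserved causes. Each value of $X$ and each value of $S$ has positive probability.

Let $U_s$ be the value that $Y$ would take if $S$ were set to $s$, and let $V_x$ be the value that $S$ would take if $X$ were set to $x$. The unobserved pairs $U=(U_0,U_1)$ and $V=(V_0,V_1)$ are the *potential outcome types*. Each takes the four values $00,01,10,11$, which SK number from 1 to 4. Consistency and the absence of a direct effect give

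$$
Y=U_S,\qquad S=V_X,\qquad Y_x=U_{V_x}. \tag{1}
$$

In addition to $(X,S,Y)$, we observe a covariate $Z$ with finitely many values and a binary covariate $W$. By (1), it is enough to identify the distribution of $(X,U,V)$.

## 4 IDENTIFICATION

SK formulate their condition through the matrices

$$
P_{xyzs}=\begin{pmatrix}p(y\mid s)&p(x,y\mid s)\\ p(y,z\mid s)&p(x,y,z\mid s)\end{pmatrix}.
$$

We collect the determinants for $x=0$ into vectors indexed by $z$:

$$
d_s(y)=\big(\det P_{0yzs}\big)_z .
$$

Taking $x=1$ would only reverse the sign, since the second columns of $P_{0yzs}$ and $P_{1yzs}$ add up to their common first column.

**Theorem 1.** *Let $X,S,Y$ be binary with $Y=U_S$, and let $Z$ take finitely many values. Under the following conditions, $p(x,y,z,u\mid s)$ is identifiable. Hence so is $p(x,y,z,s,u)$, given the observed margin $p(s)$.*

**Condition 1.** *The distribution $p(x,y,z\mid s)$ is available for $s=0,1$.*

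**Condition 2.** *$Z$ is independent of $(X,S)$ given $U$.*

**Condition 3.** *For all $a,b\in\{0,1\}$, the vectors $d_0(a)$ and $d_1(b)$ are linearly independent.*

The proof is in Supplementary Material A.1, and Figure 1 shows its idea. The four distributions $q_u=(p(z\mid u))_z$ are the corners of a quadrilateral. The data supply two points on each side, one for each value of $X$. These points determine the sides, and the sides determine the corners.

```
           S=1, Y=1
   q_01 ----o-----o---- q_11
     |                   |
     o  S=0              o  S=0
     o  Y=0              o  Y=1
     |                   |
   q_00 ----o-----o---- q_10
           S=1, Y=0
```

Figure 1: Schematic picture of Theorem 1. Each "o" is an observed distribution of $Z$ given $(X,Y,S)$.

To compare this with SK's Theorem 1, let $Z$ take three values. Conditions 1 and 2 are theirs, and their proof also uses the margin $p(s)$. Their third condition requires all the determinants to be nonzero. It also requires, for four pairs $(d,e)$ of the vectors above, that

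$$
\frac{d_z}{d_{z'}}\neq\frac{e_z}{e_{z'}}\qquad\text{for all } z\neq z'. \tag{2}
$$

The matrices inverted in their equations (A.30)–(A.33) correspond to the four pairs $(d_0(a),d_1(b))$. Inequality (2) for even one choice of $z,z'$ makes $d$ and $e$ linearly independent, so their condition implies Condition 3.

In the printed statement, the second line of their display (10) has $s_0$ on the right-hand side where their equation (A.31) requires $s_1$. It therefore lists the pair $(d_0(0),d_0(1))$ in place of $(d_0(0),d_1(1))$. The other three pairs are printed correctly. Thus the only case admitted by the printed statement and excluded by Condition 3 is that in which $d_0(0)$ and $d_1(1)$ are nonzero and parallel. For positive distributions, identification always fails in this case.

**Proposition 1.** *In the setting of Theorem 1, suppose that Condition 2 holds, that all $p(x,s,u)$ and $p(z\mid u)$ are positive, and that $d_0(0)$ and $d_1(1)$ are nonzero and parallel. Then $p(x,y,z,s,u)$ is not identifiable from $p(x,y,z,s)$.*

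The proof is in Supplementary Material A.3. It is not needed for either theorem.

Next, $U$ itself serves as a proxy for $V$. Put

$$
\widetilde P_{wsux}=\begin{pmatrix}p(s\mid x)&p(w,s\mid x)\\ p(s,u\mid x)&p(w,s,u\mid x)\end{pmatrix},
\qquad
\widetilde d_x(s)=\big(\det\widetilde P_{0sux}\big)_u .
$$

**Theorem 2.** *Let $W,X,S$ be binary with $S=V_X$. Under the following conditions, $p(x,w,s,u,v)$ is identifiable.*

**Condition 4.** *The distribution $p(x,w,s,u)$ is available.*

**Condition 5.** *$U$ is independent of $(W,X)$ given $V$.*

**Condition 6.** *For all $a,b\in\{0,1\}$, the vectors $\widetilde d_0(a)$ and $\widetilde d_1(b)$ are linearly independent.*

The proof is in Supplementary Material A.2. By the same comparison as above, this contains SK's Theorem 2. Here the second line of their display (13) must have $x_1$ on the right-hand side, as their equation (A.68) requires.

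Now suppose that (1) holds, that all $p(s,w)$ are positive, that Conditions 2 and 3 hold within each stratum $W=w$, and that Conditions 5 and 6 hold. Then SK's two-stage procedure, restated as Algorithm 1, identifies the probabilities of causation.

**Algorithm 1** Identification of the probabilities of causation.

**Input:** $p(x,y,z,s,w)$.

**Output:** the distribution of $(X,Y,Y_0,Y_1)$, and hence PN, PS, and PNS.

1. Apply Theorem 1 within each stratum of $W$, and multiply by $p(s,w)$ to obtain $p(x,y,z,s,w,u)$.
2. Sum over $y$ and $z$, and apply Theorem 2 to obtain $p(x,w,s,u,v)$.
3. Read off the distribution of $(X,Y,Y_0,Y_1)$, which by (1) is a function of $(X,U,V)$.

## 5 NUMERICAL EXAMPLE

This section shows that the case in Proposition 1 does occur under SK's printed hypotheses. We define two models, A and B, by setting $Y=U_S$ and $p(x,s,u,z)=p(x,s,u)\,q_u(z)$, so that Condition 2 holds. The probabilities $p(x,s,u)$ are given in Table 1. Both models have

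$$
q_{00}=\tfrac1{10}(1,1,8),\qquad q_{10}=\tfrac1{10}(2,5,3),\qquad q_{11}=\tfrac1{10}(4,4,2).
$$

Model A has $q_{01}=\frac1{10}(2,2,6)$, whereas model B has $q_{01}=\frac1{10}(3,3,4)$.

Table 1: Two models with the same observed distribution. The model columns list $25\,p(x,s,u)$ for $u=00,01,10,11$. The observed columns list $250\,p(x,y,z,s)$ for the three values of $z$.

| $(x,s)$ | Model A | Model B | Observed, $y=0$ | Observed, $y=1$ |
|---|---|---|---|---|
| $(0,0)$ | 1, 2, 1, 1 | 2, 1, 1, 1 | 5, 5, 20 | 6, 9, 5 |
| $(1,0)$ | 2, 2, 1, 2 | 3, 1, 1, 2 | 6, 6, 28 | 10, 13, 7 |
| $(0,1)$ | 1, 1, 1, 2 | 1, 2, 1, 1 | 3, 6, 11 | 10, 10, 10 |
| $(1,1)$ | 2, 2, 1, 3 | 2, 4, 1, 1 | 4, 7, 19 | 16, 16, 18 |

Up to nonzero factors, the determinant vectors are

$$
d_0(0)\propto d_1(1)\propto(1,1,-2),\qquad d_0(1)\propto(2,-1,-1),\qquad d_1(0)\propto(1,4,-5).
$$

No entry is zero, and any two of these three directions satisfy (2). All of SK's printed conditions therefore hold. However, $p(U=01)$ is $7/25$ in model A and $8/25$ in model B.

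For a four-valued proxy, keep the model columns of Table 1 and take

$$
16q_{00}=(1,1,1,13),\qquad 16q_{10}=(2,5,3,6),\qquad 16q_{11}=(4,4,4,4),
$$

with $16q_{01}=(2,2,2,10)$ in model A and $16q_{01}=(3,3,3,7)$ in model B. The observed distributions again agree. The three directions become $(1,1,1,-3)$, $(2,-1,1,-2)$, and $(1,4,2,-7)$, any two of which satisfy (2). After the renaming in A.2, this is a counterexample to the printed form of SK's Theorem 2.

## 6 DISCUSSION

The proof explains why a proxy with three values can separate four types. Only two types have to be separated in any subgroup defined by $(S,Y)$. The distributions of a three-valued proxy lie in a plane, which leaves room for two lines to cross. For a two-valued proxy all the lines would coincide, and Condition 3 would fail.

It also gives a meaning to the determinant conditions. The vector $d_s(y)$ is nonzero exactly when $X$ and $Z$ are associated in the subgroup $\{S=s,Y=y\}$, and the ratios in (2) are slopes. This suggests two sources of the numerical difficulties that SK report: the two observed points on a side may be close together, or adjacent sides may be nearly parallel. We have treated identification only, and leave the consequences for estimation open.

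# Supplementary Material

## A PROOFS OF THEOREMS

### A.1 Proof of Theorem 1

Regard the observed distributions $m_s(x,y)=(p(z\mid x,y,s))_z$ and the unknown distributions $q_u=(p(z\mid u))_z$ as points of a Euclidean space.

*The data determine four lines.* Fix $s$ and $y$, and put $c_x=p(x,y\mid s)$. Subtracting the second column of $P_{0yzs}$ from the first gives

$$
\det P_{0yzs}=c_1\,p(X=0,y,z\mid s)-c_0\,p(X=1,y,z\mid s).
$$

This vanishes for all $z$ if $c_0$ or $c_1$ is zero, whereas $d_s(y)\ne0$ by Condition 3. So $c_0c_1>0$, and

$$
d_s(y)=c_0c_1\,\{m_s(0,y)-m_s(1,y)\}. \tag{3}
$$

Hence $m_s(0,y)$ and $m_s(1,y)$ are distinct. The line $\ell_s(y)$ through them has direction $d_s(y)$, and it is known by Condition 1.

*The lines determine the $q_u$.* Since $Y=U_S$, only the two types with $u_s=y$ can occur when $S=s$ and $Y=y$. Moreover, $Y$ is a function of $(S,U)$, so Condition 2 gives $p(z\mid x,y,s,u)=p(z\mid u)$. By the law of total probability,

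$$
m_s(x,y)=\sum_{u:\,u_s=y}p(u\mid x,y,s)\,q_u,\qquad x=0,1. \tag{4}
$$

These two weighted averages are distinct. Therefore both types have positive probability, their two points $q_u$ are distinct, and the line through these points is $\ell_s(y)$. In particular, $q_{ab}$ lies on both $\ell_0(a)$ and $\ell_1(b)$. By Condition 3 these lines are not parallel, so

$$
\ell_0(a)\cap\ell_1(b)=\{q_{ab}\},
$$

which identifies $q_{ab}$.

*The $q_u$ determine the weights.* A point of a segment with distinct endpoints is a weighted average of the endpoints in exactly one way. Thus (4) identifies $p(u\mid x,y,s)$ when $u_s=y$, and this probability is zero otherwise. Every factor on the right of

$$
p(x,y,z,u\mid s)=p(x,y\mid s)\,p(u\mid x,y,s)\,p(z\mid u)
$$

is now identified. Multiplying by $p(s)$ gives $p(x,y,z,s,u)$. □

### A.2 Proof of Theorem 2

Apply Theorem 1 with $(W,S,U,X,V)$ in the roles of $(X,Y,Z,S,U)$. The relation $Y=U_S$ becomes $S=V_X$, and Conditions 2 and 3 become Conditions 5 and 6. Condition 4 supplies both Condition 1 and the margin $p(x)$. □

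### A.3 Proof of Proposition 1

The derivation of (3) and (4) for a given $(s,y)$ uses Condition 3 only through $d_s(y)\neq0$. It shows that $\ell_0(0)$ joins the distinct points $q_{00}$ and $q_{01}$, and that $\ell_1(1)$ joins the distinct points $q_{01}$ and $q_{11}$. These lines are parallel and share a point, so they coincide. By positivity, the points $m_0(x,0)$ lie strictly between $q_{00}$ and $q_{01}$, and the points $m_1(x,1)$ lie strictly between $q_{01}$ and $q_{11}$.

Move $q_{01}$ along the common line to a point $q'_{01}\neq q_{01}$, and put $q'_u=q_u$ for the other types. If the move is small enough, $q'_{01}$ is a positive probability vector and these four observed points remain strictly inside their respective segments. The other two segments are unchanged. Hence (4) holds with the points $q'_u$ and suitable positive weights $p'(u\mid x,y,s)$ on the two types with $u_s=y$. Give the other types weight zero, and define

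$$
p'(x,y,z,s,u)=p(x,y,s)\,p'(u\mid x,y,s)\,q'_u(z).
$$

This distribution satisfies $Y=U_S$, Condition 2, and the positivity assumptions. By (4), its observed margin is $p(x,y,z,s)$. It differs from $p$ because $q'_{01}\ne q_{01}$. □
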